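# The Price of Preserving Gain in Input-Aware State Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Input-aware balanced truncation, as used in POISE, reduces a stable linear system to $r$ states. The result is stable, and its mean-square error is at most a spectral tail $\tau_r$ determined by the system and its inputs. We determine how far stability can be strengthened to preservation of the gain. Let the original system have gain at most one, and allow the reduced model $kr$ states and gain $\sqrt{1+\varepsilon}$. For every fixed integer $k\ge1$, the best possible worst-case guarantee is $\Theta(\varepsilon^{-1/k})\,\tau_r$ as $\varepsilon\to0$. In particular, exact gain preservation is incompatible with every constant multiple of the tail, at every constant multiple of the order. The lower bound uses a multi-input multi-output system with Gaussian inputs, and holds against all continuously differentiable recurrent models, including nonlinear ones. The matching upper bound is an explicit linear recurrence coupling $k$ copies of the retained subspace. It extends to cascades of contractive linear systems and 1-Lipschitz pointwise maps, where it certifies the network error from the tails of the uncompressed network. A two-layer example shows that the original truncation admits no such certificate.

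## 1 Introduction

A deep state space model (SSM) can be compressed by keeping only the state directions that its inputs excite. POISE (Anonymous, 2027) balances each system against its state covariance. Its Theorem 1 holds for every input process and horizon: the reduced system is stable, and its mean-square error is bounded by the sum $\tau_r$ of the discarded squared weighted singular values.

Stability makes the gain of the reduced system finite, but does not compare it with the original gain. This matters because a reduced system rarely receives exactly the inputs it was calibrated on. It receives the errors of the reduced layers before it, along with any change in the data. A compressed network may also have to retain a Lipschitz bound imposed during training. For worst-case reduction, restoring the gain is easy: rescaling an $\mathcal H_\infty$ approximant at most doubles its error. For input-aware reduction, rescaling incurs an error proportional to the whole output, which can be arbitrarily large compared with the tail.

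We ask whether a different reduction, possibly larger or nonlinear, can keep both the gain and the tail bound. We prove three results.

**(a) A lower bound for recurrent models.** For each fixed $k$ and small $\varepsilon$, some contractive multi-input multi-output system and Gaussian input force error $\Omega(\varepsilon^{-1/k})\tau_r$ on every $C^1$ recurrent model with $kr$ states and gain at most $\sqrt{1+\varepsilon}$ (Theorem 1(i)).

**(b) A reduction with the same exponent.** For every contractive linear system, every input process with finite second moments and $0<\varepsilon\le1$, a linear model with these resources has error at most $(1+k^2\varepsilon^{-1/k})\tau_r$ (Theorem 1(ii)).

**(c) Consequences for depth.** Two small POISE certificates can coexist with an arbitrarily large network error (Proposition 2). In a cascade of contractive systems and 1-Lipschitz pointwise maps, controlling the gains repairs this without adding states, and the resulting error bound is optimal in the worst case (Theorem 2).

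## 2 Related work

**Input-aware reduction.** Balancing against a state covariance appears in CoBRAS (Otto et al., 2023). POISE adds stability and a finite-horizon error identity. We use its retained subspace and adapt its telescoping argument. Our results do not contradict its theorems, which make no claim about gain.

**Reduction under dissipation constraints.** Bounded-real balanced truncation preserves contractivity (Opdenacker & Jonckheere, 1988), with an input-independent bound in terms of a different spectrum. Projecting in the metric of a storage function (Willems, 1972) is a standard way to preserve passivity (Gugercin et al., 2012). Breiten & Unger (2021) reduce spectral factors and identify advantages of the minimal storage. Our upper bound for $k=1$ is a short combination of storage projection with POISE's argument. Its factor $1+1/\varepsilon$ has the same form as the simultaneous operator-norm and Hilbert–Schmidt approximation bound of Kaftal et al. (1992). The new parts are the construction for $k\ge2$ and the lower bound for every $k$. Guiver & Opmeer (2011) refute a proposed error bound for one passivity-preserving algorithm, whereas our obstruction applies to every algorithm. Its proof uses two standard tools: Gaussian integration by parts, and the inequality between trace, rank and Frobenius norm (see Alon, 2009).

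**Guarantees for deep SSMs.** Sakamoto & Sato (2025) bound the error of networks with quadratic-output layers by layerwise $h^2$ errors, with horizon-dependent factors. Our network bound concerns a different class of layers, uses input-aware tails, and has no horizon factor. LipSSM (Yoshino et al., 2026) constructs SSM cascades with a prescribed Lipschitz bound, the kind of property whose preservation we study.

## 3 Gain-preserving reduction of one system

Consider a stable, controllable and observable linear time-invariant (LTI) system of order $n$,
$$\mathcal S:\qquad x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,\qquad x_0=0 .$$
Its *gain* is its $\mathcal H_\infty$ norm, and it is *contractive* if the gain is at most one. POISE takes $D=0$. The hard system of Theorem 1 has $D=0$ and our reduction preserves $D$, so that theorem holds under either convention.

Inputs are random processes with finite second moments on a horizon $T$. Write $|\cdot|$ for the Euclidean norm, $|x|_Y^2=x^\top Yx$, and $\|v\|^2=\frac1T\sum_{t<T}\mathbb E|v_t|^2$. Define
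$$P=\frac1T\sum_{t<T}\mathbb E[x_tx_t^\top],\qquad Q=\sum_{t\ge0}(A^t)^\top C^\top CA^t,\qquad \tau_r=\sum_{i>r}\lambda_i(PQ),$$
with eigenvalues in decreasing order. For a subspace $V$, let
$$\delta(V)^2=\frac1T\sum_{t<T}\mathbb E\,\mathrm{dist}_Q(x_t,V)^2 .$$
Principal component analysis of $Q^{1/2}x_t$ gives
$$\tau_r=\min_{\dim V=r}\delta(V)^2, \tag{1}$$
attained by the span of the leading $r$ eigenvectors of $PQ$. If $\Pi$ is the $Q$-orthogonal projection onto that span, POISE's truncation is $\hat x_{t+1}=\Pi(A\hat x_t+Bu_t)$, $\hat y_t=C\hat x_t$. For $P\succ0$, its Theorem 1 states that this system is stable and that $\|y-\hat y\|^2\le\tau_r$.

### 3.1 The tradeoff between states, gain and error

A *recurrent model with $s$ states* is a recursion
$$z_{t+1}=f_t(z_t,u_t),\qquad \hat y_t=g_t(z_t,u_t),\qquad z_t\in\mathbb R^s,$$
with $z_0$ fixed and $f_t,g_t$ continuously differentiable. Its *gain on the horizon $T$* is the Euclidean Lipschitz constant of $(u_t)_{t<T}\mapsto(\hat y_t)_{t<T}$. For an LTI system this is at most the $\mathcal H_\infty$ norm.

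**Theorem 1 (Price of gain preservation).** *Let $k\ge1$ be an integer.*

*(i) For every $K\ge1$ there are a contractive multi-input multi-output system with $D=0$ and order $2k^2(k+1)$, and an i.i.d. Gaussian input, with the following property. For $r=2k^2+k$ and every $T\ge4k^2$, we have $\tau_r>0$, and every recurrent model with at most $kr$ states and squared gain at most $1+(10^8k^6K)^{-k}$ on that horizon satisfies*
$$\|y-\hat y\|^2\ge K\tau_r .$$

*(ii) For every contractive system, input process, horizon, order $r$ and $0<\varepsilon\le1$, there is a stable LTI system of order at most $kr$, with the same $D$ and squared gain at most $1+\varepsilon$, such that*
$$\|y-\hat y\|^2\le\big(1+k^2\varepsilon^{-1/k}\big)\tau_r .$$

Let $\kappa_k(\varepsilon)$ be the infimum of the factors that could replace $1+k^2\varepsilon^{-1/k}$ in part (ii). The theorem gives
$$10^{-8}k^{-6}\,\varepsilon^{-1/k}\ \le\ \kappa_k(\varepsilon)\ \le\ 1+k^2\varepsilon^{-1/k}, \tag{2}$$
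where the lower bound applies whenever it is at least one. Thus the price is of order $1/\varepsilon$ with $r$ states, $1/\sqrt\varepsilon$ with $2r$ states, and so on. Nonlinear or time-varying recurrences cannot improve these exponents. Since $K$ is arbitrary in part (i), $\kappa_k(0)=\infty$ for every $k$.

Both constants in (2) are polynomial in $k$, so we can also solve for the number of states.

**Corollary 1 (State overhead).** *For sufficiently small $\varepsilon$ and $\log^3(1/\varepsilon)\le K\le1/\varepsilon$, the least $k$ with $\kappa_k(\varepsilon)\le K$ is $\Theta\big(\log(1/\varepsilon)/\log K\big)$, with absolute constants.*

### 3.2 The hard system

Set
$$m=k+1,\quad N=2k^2,\quad n=mN,\quad \lambda=\frac1{24k},\quad q=\frac{\lambda^2}{\sqrt{6NK}},\quad \varepsilon_0=\lambda q^{2k}.$$
Let $S=\mathrm{diag}(s_1,\dots,s_m)$ with $s_i=q^{i-1}$. Let $U$ be the upper triangular $m\times m$ matrix with $U_{ij}=(1-\lambda)\lambda^{j-i}$ for $i\le j$. The input is $u_t=(v_t,w_t)\in\mathbb R^m\times\mathbb R^m$, taken to be zero at negative times. The system and its input law are
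$$y_t=SU\,v_{t-N}+(I-S^2)^{1/2}w_{t-1},\qquad v_t=S^{-1}\xi_t,\qquad w_t=\omega\,\xi'_t, \tag{3}$$
where $\omega=2\sqrt n/\varepsilon_0$ and all $\xi_t,\xi_t'$, $t\ge0$, are independent standard Gaussian vectors.

The strong input $w$ must be reproduced accurately. This leaves only about $s_i$ of the gain of output $i$ available for $v$. Measured against these remaining gains, the delayed branch is $U$, which is close to the identity and has no good approximation of lower rank. Measured under the input law, it is $SUS^{-1}$, which is close to rank one. The tail sees only the second matrix, while a gain-preserving model is constrained by the first.

### 3.3 Reduction with $k$ coupled copies

For a contractive system and $a>0$, define the available storage $X_a$ by
$$|x|_{X_a}^2=\sup_{u\in\ell^2}\ \sum_{t\ge0}\big(|y_t|^2-(1+a)|u_t|^2\big),\qquad x_0=x. \tag{4}$$
This is the usual bounded-real Riccati solution at level $\sqrt{1+a}$. Put
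$$H_a=(1+a)I-D^\top D-B^\top X_aB,\qquad \Phi_a=H_a^{-1}(B^\top X_aA+D^\top C).$$
Appendix A.2 checks that these matrices and the projections below are well defined.

> **Algorithm 1** Gain-controlled reduction
>
> **Require:** a contractive system; a subspace $V$; levels $a_1\ge\dots\ge a_k>0$.
>
> 1. Set $Y_1=X_{a_1}$ and $Y_j=X_{a_j}-X_{a_{j-1}}\succeq0$ for $j\ge2$.
> 2. Let $\Pi_j$ be a $Y_j$-orthogonal projection onto $V$.
> 3. With states $z_1,\dots,z_k\in V$, initially zero, and input $\hat u$, define one time step by
> $$g_j=\Phi_{a_j}(z_{j+1}-z_j)\quad(j<k),$$
> $$\hat u_1=\hat u+\sum_{j<k}\frac{a_j-a_k}{1+a_k}\,g_j,\qquad \hat u_{j+1}=\hat u_j+g_j,$$
> $$z_j^+=\Pi_j(Az_j+B\hat u_j),\qquad \hat y=Cz_1+D\hat u_1 .$$
> 4. **Return** a minimal realization of this system.

**Proposition 1 (Error under a perturbed input).** *Algorithm 1 returns a stable system of order at most $k\dim V$, with feedthrough $D$ and squared gain at most $1+a_k$. Drive the original system by $u$ and the reduced system by any jointly distributed $\hat u$. If $\delta\ge\delta(V)$, computed under $u$, then*
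$$\|y-\hat y\|^2\le\bigg(\sqrt{1+a_k}\,\|u-\hat u\|+\delta\sum_{j=2}^k\sqrt{\frac{a_{j-1}}{a_j}}\bigg)^{2}+\Big(1+\frac1{a_1}\Big)\delta^2. \tag{5}$$

The last level sets the gain. The squared projection error of copy $j\ge2$ may be as large as $\delta^2/a_j$, but the coupling passes it to the output with weight at most $a_{j-1}$. Only the ratios of consecutive levels are paid for, so geometric levels turn $1/\varepsilon$ into $\varepsilon^{-1/k}$.

## 4 From one system to a network

Consider $F=\varphi_L\circ\mathcal S_L\circ\dots\circ\varphi_1\circ\mathcal S_1$, where the $\mathcal S_\ell$ are contractive and the $\varphi_\ell$ are 1-Lipschitz maps applied at each time step. Let $\tau^{(\ell)}_{r}$ be the tail of system $\ell$ under its input in the *uncompressed* network.

### 4.1 Local certificates need not compose

POISE allocates states using a surrogate: the sum of the network losses obtained by reducing one system at a time. For the squared loss, this surrogate and the tails can both miss an arbitrarily large error.

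**Proposition 2 (Failure at depth two).** *For every $0<\alpha<1/2$ there are two contractive single-input single-output systems of order two with $D=0$, a deterministic input and a horizon such that both state covariances are positive definite and $F=\mathcal S_2\circ\mathcal S_1$ has $\|F(u)\|=1$. Under POISE's truncation at orders $(1,1)$:*

*(i) both tails and both one-at-a-time squared network errors are at most $\alpha$;*

*(ii) truncating both systems gives $\|F(u)-\hat F(u)\|^2\ge1/\alpha$.*

With a budget of two states, $(1,1)$ is the exact minimizer of the surrogate. Every other allocation empties a layer, which has one-at-a-time squared error one. In the example, the first truncation leaks a small constant signal, and the second has acquired a very large gain at frequency zero.

### 4.2 A certificate for the whole network

**Theorem 2 (Network certificate).** *Fix an integer $k\ge1$, orders $r_\ell$ and numbers $\delta_\ell>0$. Put $\Delta=\sum_\ell\delta_\ell$.*

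*(i) Let $F$ be as above, with $\tau^{(\ell)}_{r_\ell}\le\delta_\ell^2$ for every $\ell$. Let $0<\varepsilon\le1$, or any $\varepsilon>0$ if $k=1$. The systems can be replaced by stable LTI systems of orders at most $kr_\ell$, whose squared gains have product at most $1+\varepsilon$, so that*
$$\|F(u)-\hat F(u)\|^2\le k^2\big(1+\varepsilon^{-1/k}\big)\Delta^2 .$$

*(ii) For every $c<1$ there is such a network, linear and with feedthrough, together with an input and a horizon, for which every replacement by LTI systems of orders at most $kr_\ell$ has squared error at least $c\Delta^2$, whatever their gains.*

The exponent $1/k$ therefore survives composition, and depth enters only through $\Delta$. For $k=1$ and large $\varepsilon$, the certificate approaches $\Delta^2$, which part (ii) shows to be optimal. As in POISE, the only information needed about the inputs is the state covariances of the uncompressed network. Other Lipschitz constants are handled by rescaling, which multiplies $\delta_\ell$ by the product of the constants downstream of system $\ell$.

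## 5 Conclusion

Input-aware reduction can preserve stability at no cost in its tail bound. Preserving a gain bound up to a factor $\sqrt{1+\varepsilon}$ with $k$ times as many states costs $\Theta(\varepsilon^{-1/k})$ in the worst case, for each fixed $k$. The constants in (2) leave a gap polynomial in $k$. The hard instances use several channels and ill-conditioned input covariances, and we do not determine the price for single-input single-output systems. Nor do these worst-case results say how often gain inflation occurs in trained networks.

## A Proofs

### A.1 Proof of Theorem 1(i)

We use the system and parameters of §3.2. Since $\lambda\ge24^{-k}$ and $12\cdot24^5<10^8$,
$$\varepsilon_0=\lambda\,(12\cdot24^4k^6K)^{-k}\ge(10^8k^6K)^{-k}.$$
It therefore suffices to treat models with squared gain at most $1+\varepsilon_0$. Also $r=m+N-1$, and $m\le2k$ gives
$$\frac{kr}{n}=1-\frac1{2m}\le1-6\lambda\le(1-3\lambda)^2. \tag{6}$$

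*Step 1: the system is admissible.* The matrix $U$ is a combination of powers of the upper shift, with nonnegative coefficients summing to at most one. Hence $UU^\top\preceq I$. On the unit circle, the transfer function $G$ satisfies
$$GG^*=SUU^\top S+I-S^2\preceq I,$$
so the system is contractive. Realize it with blocks $x^1,\dots,x^N\in\mathbb R^m$:
$$x^N_{t+1}=SUv_t,\qquad x^j_{t+1}=x^{j+1}_t\ \ (1<j<N),\qquad x^1_{t+1}=x^2_t+(I-S^2)^{1/2}w_t,\qquad y_t=x_t^1 .$$
The state matrix is nilpotent. The free response lists the blocks in order, so $Q=I$. Since $SU$ is invertible, the realization is controllable and $x_t$ has nonsingular covariance for $t\ge N$. Thus $P\succ0$, and $\tau_r>0$ because $r<n$.

*Step 2: the tail is small.* Put $\theta=q/\lambda$, so that $\theta^2=\lambda^2/(6NK)\le1/2$. The entries of $SUS^{-1}$ are $(1-\lambda)\theta^{i-j}$ for $i\le j$ and zero otherwise. Let $Z$ be the rank-one matrix with entries $(1-\lambda)\theta^{i-j}$ for all $i,j$. Then
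$$\|SUS^{-1}-Z\|_F^2\le\sum_{i>j}\theta^{2(i-j)}\le2m\theta^2 .$$
Take $V=\mathbb R^m\oplus(\mathrm{range}\,Z)^{N-1}$, which has dimension $r$. Each block $x_t^j$ with $j\ge2$ is either zero or $SUS^{-1}$ applied to a standard Gaussian vector. By (1),
$$\tau_r\le2Nm\theta^2=\frac{m\lambda^2}{3K}. \tag{7}$$

*Step 3: accuracy constrains the mean derivatives.* Fix a window $\mathcal I=\{bN,\dots,(b+1)N-1\}$ with $1\le b\le\lfloor T/N\rfloor-1$, and let
$$e^2=\sum_{t\in\mathcal I}\mathbb E|y_t-\hat y_t|^2 .$$
We claim that $e^2\ge n\lambda^2$. We may assume $e^2\le n$.

Let $J$ be the $n\times n$ Jacobian of $(\hat y_t)_{t\in\mathcal I}$ with respect to $(v_{t-N})_{t\in\mathcal I}$. Index its rows and columns by pairs $\nu=(t,i)$. All these inputs precede time $bN$, so they influence these outputs only through $z_{bN}$. By the chain rule, $\mathrm{rank}\,J\le kr$ at every input sequence. Let $\tilde J$ be $J$ with row $(t,i)$ divided by $s_i$, and put
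$$\alpha_\nu=\mathbb E\tilde J_{\nu\nu},\qquad \beta_\nu=\mathbb E\frac{\partial\hat y_{t,i}}{\partial w_{t-1,i}},\qquad c_i=\sqrt{1-s_i^2}.$$
Each output is a Lipschitz $C^1$ function of the inputs, so Gaussian integration by parts gives
$$\mathbb E[\hat y_{t,i}\,\xi_{t-N,i}]=\alpha_\nu,\qquad \mathbb E[\hat y_{t,i}\,\xi'_{t-1,i}]=\omega\beta_\nu .$$
For $y_{t,i}$, the same two expectations are $1-\lambda$ and $\omega c_i$. Bessel's inequality for each output coordinate yields
$$e^2\ge\sum_\nu(1-\lambda-\alpha_\nu)^2+\omega^2\sum_{\nu=(t,i)}(c_i-\beta_\nu)^2. \tag{8}$$
In particular $|c_i-\beta_\nu|\le\sqrt n/\omega=\varepsilon_0/2$, and therefore
$$\beta_\nu^2\ge c_i^2+2c_i(\beta_\nu-c_i)\ge1-s_i^2-\varepsilon_0 .$$

*Step 4: gain and rank bound the trace.* The full gradient of $\hat y_{t,i}$ has squared norm at most $1+\varepsilon_0$. Its entries include row $\nu$ of $J$ and, separately, $\partial\hat y_{t,i}/\partial w_{t-1,i}$. By Jensen's inequality and $s_i^2\ge q^{2k}=\varepsilon_0/\lambda$,
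$$\mathbb E\sum_{\nu'}\tilde J_{\nu\nu'}^2\le\frac{1+\varepsilon_0-\beta_\nu^2}{s_i^2}\le1+\frac{2\varepsilon_0}{s_i^2}\le(1+\lambda)^2 .$$
The trace of a matrix is at most the sum of its singular values, so $\mathrm{tr}\,\tilde J\le\sqrt{kr}\,\|\tilde J\|_F$. Taking expectations and using (6),
$$\sum_\nu\alpha_\nu\le\sqrt{krn}\,(1+\lambda)\le n(1-3\lambda)(1+\lambda)\le n(1-2\lambda).$$
Thus $\sum_\nu(1-\lambda-\alpha_\nu)\ge n\lambda$. Cauchy–Schwarz and (8) give $e^2\ge n\lambda^2$, as claimed.

*Step 5: summing the windows.* Since $T\ge2N$, there are $\lfloor T/N\rfloor-1\ge T/(3N)$ disjoint windows. With (7),
$$\|y-\hat y\|^2\ge\frac{n\lambda^2}{3N}=\frac{m\lambda^2}{3}\ge K\tau_r .\qquad\square$$

### A.2 Proof of Proposition 1

*Step 1: the storage matrices.* Write the output from initial state $x$ as $\mathcal Ox+\mathcal Gu$. Here $\mathcal O^*\mathcal O=Q$, and $\mathcal G$ is a contraction on $\ell^2$. Completing the square in (4) gives
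$$X_a=\mathcal O^*\Big(I-\frac{\mathcal G\mathcal G^*}{1+a}\Big)^{-1}\mathcal O .$$
Hence $X_a$ is nonincreasing in $a$, and $Q\preceq X_a\preceq(1+1/a)Q$. It follows that
$$0\preceq Y_1\preceq(1+1/a_1)Q,\qquad 0\preceq Y_j\preceq Q/a_j\quad(j\ge2). \tag{9}$$

Define the quadratic form
$$d_a(x,u)=|x|_{X_a}^2+(1+a)|u|^2-|Cx+Du|^2-|Ax+Bu|^2_{X_a}.$$
Splitting off the first input in (4) shows that $\inf_u d_a(x,u)=0$ for every $x$. Moreover, $-d_a(0,u)$ is the supremum in (4) from the zero state over inputs whose first entry is $u$. By contractivity this is at most $-a|u|^2$. Thus $H_a\succeq aI$, and completing the square in $u$ gives
$$d_a(x,u)=|u-\Phi_ax|^2_{H_a}. \tag{10}$$

The projections exist even if $Y_j$ is singular. The normal equations for minimizing $|x-v|_{Y_j}$ over $v\in V$ are solvable, so $V$ and its $Y_j$-orthogonal space together span $\mathbb R^n$. Choose a complement of $V$ inside the latter and project along it. Then
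$$|x|_{Y_j}^2=|\Pi_jx|_{Y_j}^2+\mathrm{dist}_{Y_j}(x,V)^2. \tag{11}$$

*Step 2: two identities from the coupling.* Suppress time indices and put $\zeta_j=x-z_j$, $e_j=u-\hat u_j$ and $e=u-\hat u$. Write $b_j=a_{j-1}-a_j$ and $c_j=a_j-a_k$. We have
$$e_{j+1}-e_j=-g_j=\Phi_{a_j}(\zeta_{j+1}-\zeta_j),$$
so (10) gives
$$d_{a_j}(\zeta_{j+1},e_{j+1})=d_{a_j}(\zeta_j,e_j). \tag{12}$$
Also $\sum_{j\ge2}b_j(e_j-e_1)=-\sum_{j<k}c_jg_j=(1+a_k)(e_1-e)$. Rearranging,
$$(1+a_1)e_1=(1+a_k)e+\sum_{j\ge2}b_je_j. \tag{13}$$

*Step 3: an energy inequality for each copy.* The definition of $d_{a_1}$ gives
$$|A\zeta_1+Be_1|_{Y_1}^2+|y-\hat y|^2+d_{a_1}(\zeta_1,e_1)=|\zeta_1|_{Y_1}^2+(1+a_1)|e_1|^2 .$$
For $j\ge2$, evaluate $d_{a_{j-1}}-d_{a_j}$ at $(\zeta_j,e_j)$ and use (12):
$$|A\zeta_j+Be_j|_{Y_j}^2+b_j|e_j|^2+d_{a_j}(\zeta_j,e_j)=|\zeta_j|_{Y_j}^2+d_{a_{j-1}}(\zeta_{j-1},e_{j-1}).$$
The recurrence gives $\Pi_j\zeta_j^+=\Pi_j(A\zeta_j+Be_j)$. By (11) and $z_j\in V$,
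$$|A\zeta_j+Be_j|_{Y_j}^2\ge|\Pi_j\zeta_j^+|_{Y_j}^2,\qquad |\zeta_j|_{Y_j}^2=|\Pi_j\zeta_j|_{Y_j}^2+\mathrm{dist}_{Y_j}(x,V)^2 .$$
Let $h_j^2$ and $p_j^2$ be the time-averaged expectations of $d_{a_j}(\zeta_j,e_j)$ and $\mathrm{dist}_{Y_j}(x,V)^2$, with $h_j,p_j\ge0$. The terms $|\Pi_j\zeta_j|^2_{Y_j}$ start at zero and telescope over time. Dropping their nonnegative final values leaves
$$\|y-\hat y\|^2+h_1^2\le(1+a_1)\|e_1\|^2+p_1^2, \tag{14}$$
$$b_j\|e_j\|^2+h_j^2\le h_{j-1}^2+p_j^2\qquad(j\ge2). \tag{15}$$

*Step 4: combining the copies.* Since $b_j+c_j=c_{j-1}$, Cauchy–Schwarz and (15) give
$$b_j\|e_j\|+\sqrt{c_j}\,h_j\le\sqrt{c_{j-1}}\,(h_{j-1}+p_j).$$
Sum over $j=2,\dots,k$ and use $c_k=0$:
$$\sum_{j\ge2}b_j\|e_j\|\le\sqrt{c_1}\,h_1+W,\qquad W:=\sum_{j\ge2}\sqrt{c_{j-1}}\,p_j .$$
Put $\Xi=\sqrt{1+a_k}\,\|e\|+W$. By (13) and another application of Cauchy–Schwarz,
$$(1+a_1)\|e_1\|\le\sqrt{1+a_k}\;\Xi+\sqrt{c_1}\,h_1\le\sqrt{1+a_1}\,\sqrt{\Xi^2+h_1^2}.$$
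Substituting in (14) cancels $h_1^2$, so $\|y-\hat y\|^2\le\Xi^2+p_1^2$. By (9), $p_1^2\le(1+1/a_1)\delta^2$ and $p_j^2\le\delta^2/a_j$ for $j\ge2$. Together with $c_{j-1}\le a_{j-1}$, this proves (5).

*Step 5: gain and stability.* The argument holds for every $V$ and every input. Taking $u=0$ and $\delta=0$ in (5) gives $\|\hat y\|^2\le(1+a_k)\|\hat u\|^2$ for every $\hat u$ and every horizon. The transfer function therefore has $\mathcal H_\infty$ norm at most $\sqrt{1+a_k}$, and its minimal realization is stable. Each $g_j$ depends only on the states, so the feedthrough is $D$. $\square$

### A.3 Proofs of Theorem 1(ii) and Corollary 1

*Theorem 1(ii).* Choose $V$ attaining (1), and apply Proposition 1 with $a_j=\varepsilon^{j/k}$ and $\hat u=u$. The squared gain is at most $1+\varepsilon$, and
$$\|y-\hat y\|^2\le\big((k-1)^2\varepsilon^{-1/k}+1+\varepsilon^{-1/k}\big)\tau_r\le\big(1+k^2\varepsilon^{-1/k}\big)\tau_r .\qquad\square$$

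*Corollary 1.* Write $\Lambda=\log(1/\varepsilon)$, so that $\Lambda\le K^{1/3}$ and $\log K\le\Lambda$. For small $\varepsilon$, the choice $k=\lceil4\Lambda/\log K\rceil$ satisfies $k\le5\Lambda/\log K\le\Lambda$. Then (2) gives $\kappa_k(\varepsilon)\le1+K^{2/3}K^{1/4}\le K$.

Conversely, $\kappa_k(\varepsilon)\le K$ implies $\varepsilon^{-1/k}\le10^8k^6K$ by (2). If $k\le\Lambda$, the right side is at most $10^8K^3\le K^4$, so $k\ge\Lambda/(4\log K)$. If $k>\Lambda$, the same conclusion is immediate. $\square$

### A.4 Proof of Proposition 2

*Truncation to one state.* Suppose the retained line is spanned by $v$. Define the $\ell^2$ sequences $f_t=CA^tv$, $f^+_t=f_{t+1}$ and $g_t=CA^tB$. The $Q$-orthogonal projection gives a reduced transfer function $\hat G$ with pole $\langle f,f^+\rangle/|f|^2$ and residue $f_0\langle f,g\rangle/|f|^2$. Since $2\langle f,f-f^+\rangle=f_0^2+|f-f^+|^2$,
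$$\hat G(1)=\frac{2f_0\langle f,g\rangle}{f_0^2+|f-f^+|^2}. \tag{16}$$

Take a small $h>0$, set $\eta=h^{7/2}$, and use the input $u_t=(-1)^t+\eta$. We first let $T\to\infty$ and then $h\to0$. Below, $\hat G_1$ and $\hat G_2$ denote the truncations in the first limit.

*The first system.* Let $G_1(z)=(z^{-1}-z^{-2})/2$, with state $(u_{t-1},u_{t-2})$. Its gain is one. With $v_\pm=(1,\pm1)^\top$, its covariance tends to $v_-v_-^\top+\eta^2v_+v_+^\top$. By (1), its limiting tail is at most $\eta^2|v_+|_Q^2=\eta^2/4$. As $h\to0$, the retained line tends to the span of $v_-$. For that line, $f=(1,-\frac12,0,\dots)$ and $g=(\frac12,-\frac12,0,\dots)$, so (16) gives $\hat G_1(1)\to3/7$.

*The second system.* Put $\mu=1-h^2$ and
$$f_t=(1+h)\mu^t-\mu^{2t}>0,\qquad g=f+f^+,\qquad \Gamma=\sum_tg_t .$$
Let $A=\mathrm{diag}(\mu,\mu^2)$, $v=(1,1)^\top$, $B=(I+A)v$ and $C=\Gamma^{-1}(1+h,-1)$. This realization is minimal. Its impulse response $g/\Gamma$ is nonnegative and sums to one, so its gain is one.

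In the uncompressed network, its input is $-(-1)^t$ for $t\ge2$. Its state therefore approaches $(-1)^tv$ exponentially fast. As $T\to\infty$, its covariance tends to $vv^\top$, its tail tends to zero, its retained line tends to the span of $v$, and $\|F(u)\|\to h/\Gamma$.

Summing geometric series gives, as $h\to0$,
$$\Gamma\sim h^{-2},\qquad |f|^2\sim\Big(\frac12-\frac23+\frac14\Big)h^{-2}=\frac{h^{-2}}{12},\qquad |f-f^+|^2\sim\Big(\frac12-\frac43+1\Big)h^2=\frac{h^2}6 .$$
Also $f_0=h$ and $\langle f,g\rangle=2|f|^2-\langle f,f-f^+\rangle\sim h^{-2}/6$. Applying (16) to $f/\Gamma$ and $g/\Gamma$ gives $\hat G_2(1)\sim2/(7h)$.

*The cascade.* For $T\ge4$, both covariances are positive definite, since controllability makes the first two nonzero states linearly independent. By POISE's Theorem 1 and the contractivity of $\mathcal S_2$, each one-at-a-time squared error is at most the corresponding tail.

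For fixed small $h$, the leading eigenvalue of each limiting $PQ$ is simple. The truncations therefore converge as $T\to\infty$. Their limiting poles lie strictly inside the unit disc, because $|f^+|<|f|$ whenever $f_0\ne0$. Hence the time average of $\hat F(u)$ tends to $\eta\,\hat G_1(1)\hat G_2(1)$, while that of $F(u)$ tends to zero. A root mean square dominates the absolute value of the mean, so
$$\liminf_{T\to\infty}\|F(u)-\hat F(u)\|\ge\eta\,|\hat G_1(1)\hat G_2(1)|\sim\tfrac6{49}h^{5/2}.$$

Finally, divide the input by $\|F(u)\|$, whose limit is $h/\Gamma\sim h^3$. This leaves the truncations unchanged. The limiting tails become $O(h)$, and the joint squared error becomes $\Omega(1/h)$. Choose $h$ small and then $T$ large. $\square$

### A.5 Proof of Theorem 2

*Part (i): the certificate.* Put $\rho=\varepsilon^{-1/k}$, so that $\varepsilon\rho=\rho^{1-k}\le1$. Define
$$s_\ell=\Delta/\varepsilon+\delta_1+\dots+\delta_\ell\qquad(0\le\ell\le L).$$
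Apply Algorithm 1 to system $\ell$, with a subspace attaining (1) and levels $a_j=\rho^{k-j}\delta_\ell/s_{\ell-1}$. Its squared gain is at most $1+a_k=s_\ell/s_{\ell-1}$. The product of these bounds is $s_L/s_0=1+\varepsilon$.

Let $E_\ell$ be the $\|\cdot\|$-distance between the signals of the two networks after $\varphi_\ell$, with $E_0=0$. Since $\varphi_\ell$ is 1-Lipschitz, (5) gives
$$E_\ell^2\le\Big(\sqrt{s_\ell/s_{\ell-1}}\,E_{\ell-1}+(k-1)\sqrt\rho\,\delta_\ell\Big)^2+\delta_\ell\,(\delta_\ell+\varepsilon\rho\,s_{\ell-1}).$$
Multiply by $s_L/s_\ell$ and set $\tilde E_\ell=E_\ell\sqrt{s_L/s_\ell}$. We have $\rho s_L/s_\ell\le\rho(1+\varepsilon)\le1+\rho$. Using $\delta_\ell/s_\ell\le\varepsilon/(1+\varepsilon)$ and $s_L=\Delta(1+\varepsilon)/\varepsilon$, we also have
$$\frac{s_L}{s_\ell}(\delta_\ell+\varepsilon\rho s_{\ell-1})=s_L\Big(\varepsilon\rho+(1-\varepsilon\rho)\frac{\delta_\ell}{s_\ell}\Big)\le(1+\rho)\Delta .$$
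Therefore
$$\tilde E_\ell^2\le\big(\tilde E_{\ell-1}+(k-1)\sqrt{1+\rho}\,\delta_\ell\big)^2+(1+\rho)\Delta\delta_\ell .$$
For nonnegative $x,y,z$, the triangle inequality gives $\sqrt{(x+\sqrt y)^2+z}\le x+\sqrt{y+z}$. By induction,
$$\tilde E_\ell\le\sqrt{1+\rho}\,\bigg((k-1)\sum_{i\le\ell}\delta_i+\Big(\Delta\sum_{i\le\ell}\delta_i\Big)^{1/2}\bigg).$$
At $\ell=L$ this reads $E_L\le k\sqrt{1+\rho}\,\Delta$.

*Part (ii): optimality of $\Delta$.* Take signals $(p_t,q_t)\in\mathbb R^d\times\mathbb R^d$, identity maps $\varphi_\ell$, and a number $\eta>0$. Let
$$\mathcal S_\ell:\ (p_t,q_t)\mapsto(1+\eta\delta_\ell)^{-1}\big(p_t+\eta\delta_\ell\,q_{t-1},\ q_t\big),$$
with state $q_{t-1}$. It is contractive by the triangle inequality. Drive the network by $(0,\xi_t/(\eta\sqrt d))$, where the $\xi_t$ are independent standard Gaussian vectors. System $\ell$ has $\mathrm{tr}\,P\le\eta^{-2}$ and $Q\preceq\eta^2\delta_\ell^2I$, so all its tails are at most $\delta_\ell^2$.

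For $t\ge1$, the first component of the network output is $\Theta\Delta\,\xi_{t-1}/\sqrt d$, where $\Theta=\prod_\ell(1+\eta\delta_\ell)^{-1}$. Any replacement network is an LTI system of order at most $R=k\sum_\ell r_\ell$, so the matrix multiplying $\xi_{t-1}$ in its output has rank at most $R$. For $d>R$, independence across time and the Eckart–Young theorem give
$$\|F(u)-\hat F(u)\|^2\ge\Big(1-\frac1T\Big)\Big(1-\frac Rd\Big)\Theta^2\Delta^2 .$$
Taking $T$ and $d$ large and $\eta$ small completes the proof. $\square$
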